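# Hidden Events in Cancer Progression Models with Biological Noise: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progression models are fitted to a few measured events, while the disease involves many more. We ask how much unobserved events add to the monotonic progression networks learned by Polaris, in which an event may occur without its canonical causes with probability at most ε. With hidden events, conjunctive networks approximate every distribution if and only if ε > 1/2, and disjunctive networks do so if and only if ε < 1/2. For conjunctive networks with ε ≤ 1/2, we prove lower bounds that do not depend on size, depth or number of parents. Any two equally frequent events agree with probability at least 1/7. When ε = 1/m for an integer m ≥ 2, the least worst-case error with which such a network evaluates a non-monotone formula is exactly (1−ε)/(2−ε). At the same noise levels, we determine exactly how far probability raising, the basis of the Polaris α-filter, can fail for an unconfounded cause that acts through hidden events. The main tool is a coupling under which several genotypes drawn from a network form a sunflower.

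## 1. Introduction

Cancer progression models describe how persistent genomic events enable one another. Korsunsky, Ramazzotti, Caravagna and Mishra [11] developed Polaris to learn such models under *biological noise*, which lets an event occur occasionally without its canonical causes. Each of their networks uses one logical operator: conjunction, disjunction or exclusive disjunction. Other formulas must be supplied as special variables. The search is pruned by an α-filter, which discards parent sets that lower the probability of their child. Lemma 1 of [11] states that the filter asymptotically keeps every true parent set.

Two improvements suggest themselves. One might build the special variables from auxiliary events of the network's own type, so that one operator covers all formulas. One might also extend the guarantee for the filter to causes that act through unmeasured events. Both depend on what a deep noisy network can express once most of its events are hidden.

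In this paper, we show that the answer changes abruptly at noise level ε = 1/2. Above it, conjunctive networks can approximate every formula and every distribution. At or below it, they obey inequalities that no number of hidden events can break. For instance, any two events X and Y satisfy

$$P(X=Y)\ \ge\ \frac{1-\big(P(X=1)-P(Y=1)\big)^2}{7},$$

even if they have hidden common causes. Such a network therefore cannot split all tumors evenly between two mutually exclusive events. The constant 7 cannot be lowered below 6.

Our second contribution is to measure how far the two improvements can go when 0 < ε ≤ 1/2. The first fails: a formula that is neither a conjunction nor a constant incurs worst-case error at least 1/3. The second succeeds for unconfounded parent sets, once the filter is relaxed by about ε. When 1/ε is an integer, we find the exact error for every non-monotone formula, and the exact relaxation needed for a single parent.

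Section 2 describes the models and Section 3 reviews earlier work. Section 4 develops the coupling. Section 5 gives the threshold, and Section 6 treats formulas and filtering. We close with open questions. Complete proofs follow the references, as supplementary material.

## 2. Model descriptions

2.1. **Monotonic Progression Networks.** We consider finite Bayesian networks of binary events, which are *on* (1) or *off* (0). A *row* of an event's table is an assignment to its parents. The entry of that row is the probability that the event is on. Following [7, 11], a row is *positive* when

- all parents are on, in a conjunctive network (CMPN);
- at least one parent is on, in a disjunctive network (DMPN);
- exactly one parent is on, in an exclusive network (XMPN).

All other rows are *negative*. The network has noise ε ∈ [0,1) if negative rows have entries at most ε and positive rows have entries greater than ε. Different negative rows may have different entries.

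We let roots have any probability. Our lower bounds then hold under any narrower convention. Our universality proofs need only roots of one fixed probability in (0,1).

2.2. **Hidden Events.** We measure expressiveness through distributions and through tables.

**Definition 1** (Universality)**.** *A class of networks is* universal *if, for every n, every distribution Q on {0,1}ⁿ and every δ > 0, some network in the class has n events whose joint law is within total variation distance δ of Q.*

**Definition 2** (Module)**.** *A* module *is a network with k parentless* inputs*, whose values are set externally, and an output event Y. Its* table *f(x) is the probability that Y is on when the inputs are set to x ∈ {0,1}ᵏ.*

Modules describe what a learner sees when intermediate events are hidden. Let S be a set of events and let Y ∉ S. Let H consist of Y and all events from which a directed path reaches Y without meeting S. We call S *unconfounded* for Y if no event of H is an ancestor of an event of S. The true parent set is an example, with H = {Y}.

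All parents of events in H lie in H ∪ S. If S is unconfounded, we may sample S and its ancestors first and H afterwards. Hence P(Y=1 | S=x), wherever it is defined, is the table of a module with inputs S.

2.3. **A Common Class for the Lower Bounds.** Call a network or module *η-conjunctive* if, at every event with parents, each row other than the all-on row has an entry at most min(η, θ⁺). Here θ⁺ is the entry of the all-on row.

A CMPN with noise ε ≤ η is η-conjunctive. Exchanging on and off throughout a DMPN whose positive entries are all at least a gives a (1−a)-conjunctive network.

## 3. State of the art and insufficiency of current arguments

3.1. **Correlation inequalities need monotone tables.** Suppose that turning a parent on never lowers an entry. Then all events are increasing functions of independent random variables, so they are nonnegatively correlated [5, 10]. This gives the inequality of the introduction with 2 in place of 7. Monotone influences also compose along paths [19]; see [2] for the transitivity of probability raising.

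These facts cover models with one spontaneous activation rate per event, such as that of Nicol et al. [14], provided the rate is below the positive entry. The difficulty that conjunctive Bayesian networks [9] have with exclusivity is also well known, and has motivated models with explicit inhibition [1, 15].

CMPN tables need not be monotone. We will use the following two-parent table several times:

$$N(1,1)=1,\qquad N(0,0)=\varepsilon,\qquad N(0,1)=N(1,0)=0 .$$

If the second parent is off, the first parent inhibits the child.

3.2. **Small violations of monotonicity accumulate.** Each CMPN table is within ε of a monotone one. Replacing the tables one at a time therefore gives bounds with error ε times the number of events, which is useless for large networks.

The accumulation can be real. Let Y₀ be always off. For t = 1, …, L, let Cₜ be an exact copy of Yₜ₋₁, and give Yₜ the table N on (Yₜ₋₁, Cₜ). Then $P(Y_L=1)=1-(1-\varepsilon)^L$. If every Cₜ is forced on, this probability becomes 0. Thus, for any ε > 0, switching events on can suppress an almost certain descendant.

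3.3. **Work on noisy circuits supplies only the constructions.** Amplifying a weak signal with unreliable components goes back to von Neumann [18] and Moore and Shannon [13]; see also Valiant [17]. Shutty, Wootters and Hayden [16] characterize reliable computation, for convex classes of circuits, by the presence of an amplifier and a noisy negation. Our universality construction follows this pattern. Universality is also known for sigmoid networks with hidden units [12].

Threshold theorems such as [6] show that too much noise destroys computation. Here we must show that too little noise prevents it, although the designer chooses the noise separately for every row. We know of no earlier size-independent bound of this kind for CMPNs.

## 4. Developing the sunflower coupling

4.1. **A relation that survives noise.** A classical way to limit what a set of gates can compute is to find a relation that every gate preserves [8]. Monotone tables preserve the order between two suitably coupled genotypes. CMPN tables do not, so we use more genotypes.

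**Definition 3** (Sunflower [4])**.** *Binary vectors x⁰, …, xᵐ form a* sunflower *if each coordinate is on in none of them, in exactly one of them, or in all of them. Repeated vectors are allowed.*

Suppose that the parents of an event form a sunflower across m+1 runs. If two runs use the positive row, all runs do. If exactly one does, all the others use the *same* negative row. Different negative rows therefore arise only when no run uses the positive row. In that case every run has a small chance of turning the event on, and these chances can be made nearly disjoint.

4.2. **The runs can also be kept apart.** Identical runs form a sunflower, but they tell us nothing about a distribution. We need a coupling in which the runs also differ appreciably. It suffices that no single step can have both "all on" and "all off" as outcomes.

**Lemma 1** (One event)**.** *Let m ≥ 2 be an integer and let p₀, …, pₘ ∈ [0,1] satisfy*

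$$\sum_i p_i\le 1+m\min_i p_i. \tag{1}$$

*There are bits ξ₀, …, ξₘ with P(ξᵢ=1) = pᵢ, whose sum always lies in {0, 1, m+1}, such that for all real d₀, …, dₘ,*

$$\operatorname{Var}\Big(\sum_i d_i\xi_i\Big)\le m\sum_i d_i^2\,p_i(1-p_i).$$

**Lemma 2** (Sunflower coupling)**.** *Let m ≥ 2 be an integer. Consider a (1/m)-conjunctive module, possibly without inputs, and input vectors x⁰, …, xᵐ that form a sunflower. There are coupled assignments V⁰, …, Vᵐ to all its events such that:*

1. *Vⁱ has the law of the module on input xⁱ;*
2. *V⁰, …, Vᵐ form a sunflower with probability one;*
3. *every real function φ of an assignment satisfies*

$$\operatorname{Var}\Big(\sum_{i=0}^m\varphi(V^i)\Big)\le m\sum_{i=0}^m\operatorname{Var}\varphi(V^i).$$

Identical runs would give the factor m+1 in part 3. Saving that one unit is what allows us to handle hidden common causes.

## 5. The threshold

5.1. **Mutual exclusivity is limited at every size.** If X and Y were always complementary, each would have to be constant across a sunflower. Part 3 of Lemma 2 forbids this unless both are deterministic. The next theorem makes this quantitative.

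**Theorem 1** (Exclusivity bound)**.** *Let X and Y be events of an η-conjunctive network, and let μ = P(X=1) − P(Y=1). Then*

$$P(X=Y)\ge\frac{1-\mu^2}{7}\ \text{ if }\eta\le\tfrac12,\qquad P(X=Y)\ge\frac{1-\mu^2}{5}\ \text{ if }\eta\le\tfrac13 .$$

*For CMPNs with noise 1/2, the constant 7 cannot be replaced by a number below 6. For CMPNs with noise 1/3, the constant 5 cannot be replaced by a number below 4.*

The first inequality can be checked from a 2×2 contingency table, without knowing the graph or the exact noise level. It also survives independent observation errors with both error rates at most 1/2. A noisy reading of an event is then just another (1/2)-conjunctive event.

5.2. **Above one half, hidden events can imitate anything.** Consider an event that is on with probability 0, ε or 1 when zero, one or two of its two parents are on. When ε > 1/2, a deep binary tree of such events approximates a disjunction. Disjunctions in turn amplify the weak inhibition in N into a negation.

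**Theorem 2** (Universality threshold)**.** *Let 0 ≤ ε < 1.*

1. *CMPNs with noise ε are universal if and only if ε > 1/2.*
2. *DMPNs with noise ε are universal if and only if ε < 1/2.*
3. *XMPNs with noise ε are always universal.*

*In the universal cases, modules also approximate every table f: {0,1}ᵏ → [0,1] uniformly. Two parents per event suffice for CMPNs and DMPNs, and three for XMPNs. In the other cases, the law of every pair of events is at total variation distance more than 1/8 from the uniform distribution on {01, 10}.*

At small noise levels the three types thus differ sharply: only the conjunctive type remains restrictive once hidden events are allowed. The power of DMPNs comes from weak causes. By Section 2.3, a DMPN whose positive entries are all at least 1/2 satisfies the first inequality of Theorem 1.

## 6. Filtering and formulas below the threshold

Throughout this section, 0 < ε ≤ 1/2 and m = ⌊1/ε⌋, so that ε ≤ 1/m < ε/(1−ε). All modules are CMPN modules with noise ε, of any size.

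6.1. **α Filtering.** Polaris rejects a parent set when the estimate of α = (θ⁺−θ⁻)/(θ⁺+θ⁻) is negative for some negative row. Here θ⁻ is that row's entry and θ⁺ is the positive entry. A hidden event can make this rule reject a genuine cause. If the second parent of N is hidden and always off, the first parent has α = −1. Nevertheless, further hidden events cannot enlarge the violation much.

**Theorem 3** (Probability raising through hidden events)**.** *The table f of a module satisfies*

$$f(x)\le f(x')+\frac{1-f(x')}{m}\qquad\text{whenever }x\le x'\text{ coordinatewise}. \tag{2}$$

*If ε = 1/m, a pair (θ⁺, θ⁻) ∈ [0,1]² equals (f(1), f(0)) for some one-input module if and only if θ⁻ ≤ θ⁺ + ε(1−θ⁺).*

This extends Lemma 1 of [11]. With M samples, reject a parent set only when some negative row has

$$\hat\theta^->\hat\theta^+ +\frac{1-\hat\theta^+}{m}+M^{-1/4}.$$

Fix an unconfounded set whose rows all have positive probability. Its estimated entries have errors of order $M^{-1/2}$, so it is kept with probability tending to one. Using m = 2 requires no knowledge of ε beyond ε ≤ 1/2.

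When 1/ε is an integer, Theorem 3 shows that the limiting acceptance region for one parent cannot be made smaller. When ε > 1/2, Theorem 2 shows that a closed acceptance region containing all module tables must contain every table.

6.2. **Formulas cannot be built from conjunctive events.** For a Boolean function ψ, define

$$\operatorname{err}_\varepsilon(\psi)=\inf_f\ \max_x|f(x)-\psi(x)|,$$

where f ranges over module tables. This is the least worst-case probability of a wrong output. A *conjunction* is an AND of some of the inputs, without negations. The empty conjunction is the constant 1.

**Theorem 4** (Best approximation of a formula)**.** *If ψ is a conjunction or the constant 0, then err_ε(ψ) = 0. Otherwise,*

$$\frac13\le\operatorname{err}_\varepsilon(\psi)\le\frac{1-\varepsilon}{2-\varepsilon}.$$

*If ψ is not monotone, that is, if ψ(x) > ψ(x′) for some x ≤ x′, then err_ε(ψ) ≥ (m−1)/(2m−1). For such ψ the upper bound is therefore exact when ε = 1/m.*

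At 10% noise, the best network for XOR errs with probability 9/19, while a fair coin errs with probability 1/2. At ε = 1/2, every formula other than a conjunction or a constant has error exactly 1/3. The error drops to 0 for every larger ε.

6.3. **Tables with few inputs are nearly mixtures of conjunctions.** A sunflower can be pictured geometrically. Place the runs at distinct points of a line. The runs in which an event is on are then those in an affine subspace: the empty set, a point or the whole line. Placing the runs in a higher-dimensional space controls the entire table.

**Theorem 5** (Collapse of deep modules)**.** *Let f be the table of a module with k ≥ 1 inputs. There is a convex combination f₀ of conjunctions and the constant 0 such that*

$$0\le f(x)-f_0(x)\le k\,2^{k+1}\varepsilon\qquad\text{for all }x.$$

For fixed k, every linear inequality satisfied by such mixtures therefore holds up to O(ε), however many events are hidden.

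## 7. Discussion and Future Work

Biological noise gives each conjunctive event a weak form of inhibition. We have shown that hidden events can amplify it into arbitrary logic exactly when ε > 1/2. At lower noise levels, the special formula variables of [11] add expressive power that auxiliary conjunctive events cannot replace. In return, the conjunctive hypothesis stays testable when almost all events are unobserved.

These results concern what the models can express. They do not give a method for learning hidden structure. Our universal constructions also use positive entries equal to 1, and we have not determined the threshold when those entries must stay below a fixed constant less than 1.

Three further questions remain open. First, Theorem 1 does not approach the monotone bound as ε → 0. We conjecture that every CMPN with ε ≤ 1/2 satisfies

$$P(X=0,\,Y=0)\ge(1-\varepsilon)\,P(X=0)\,P(Y=0).$$

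Second, when 1/ε is not an integer, our bounds for probability raising and for non-monotone formulas leave a gap of order at most ε². Third, we do not know whether the dependence on k in Theorem 5 can be removed.

## References

[1] R. Diaz-Uriarte and I. G. Johnston. A picture guide to cancer progression and monotonic accumulation models: evolutionary assumptions, plausible interpretations, and alternative uses. *arXiv:2312.06824*, 2023.

[2] E. Eells and E. Sober. Probabilistic causality and the question of transitivity. *Philosophy of Science*, 50:35–57, 1983.

[3] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

[4] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[5] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474, 1967.

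[6] W. Evans and N. Pippenger. On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory*, 44:1299–1305, 1998.

[7] H. S. Farahani and J. Lagergren. Learning oncogenetic networks by reducing to mixed integer linear programming. *PLoS ONE*, 8:e65773, 2013.

[8] D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27:95–100, 1968.

[9] M. Gerstung, M. Baudis, H. Moch, and N. Beerenwinkel. Quantifying cancer progression with conjunctive Bayesian networks. *Bioinformatics*, 25:2809–2815, 2009.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[11] I. Korsunsky, D. Ramazzotti, G. Caravagna, and B. Mishra. Inference of cancer progression models with biological noise. *arXiv:1408.6032v1*, 2014.

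[12] G. Montúfar. Universal approximation of Markov kernels by shallow stochastic feedforward networks. *arXiv:1503.07211*, 2015.

[13] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208, 1956.

[14] P. B. Nicol, K. R. Coombes, C. Deaver, O. Chkrebtii, S. Paul, A. E. Toland, and A. Asiaee. Oncogenetic network estimation with disjunctive Bayesian networks. *bioRxiv* 2020.04.13.040022, 2021.

[15] R. Schill, S. Solbrig, T. Wettig, and R. Spang. Modelling cancer progression using Mutual Hazard Networks. *Bioinformatics*, 36:241–249, 2020.

[16] N. Shutty, M. Wootters, and P. Hayden. Tight limits on nonlocality from nontrivial communication complexity; a.k.a. reliable computation with asymmetric gate noise. *arXiv:1809.09748*, 2018.

[17] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366, 1984.

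[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.

[19] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.

## Supplementary Material

### S1. Proof of Lemma 1

Put $w=\max\{0,(\sum_i p_i-1)/m\}$. By (1), w ≤ minᵢ pᵢ. Let ξ be

- all on, with probability w;
- on only in coordinate i, with probability pᵢ − w;
- all off, with the remaining probability 1 − Σᵢpᵢ + mw.

These numbers are nonnegative, and the marginals are pᵢ. The last number is zero when w > 0, so the support never contains both constant vectors. Any two vectors in the support therefore differ in at most max(2, m) = m coordinates.

Let ξ′ be an independent copy of ξ. By the Cauchy–Schwarz inequality on the coordinates where they differ,

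$$\operatorname{Var}\sum_i d_i\xi_i=\frac12E\Big(\sum_i d_i(\xi_i-\xi_i')\Big)^2\le\frac m2\sum_i d_i^2E(\xi_i-\xi_i')^2=m\sum_i d_i^2p_i(1-p_i).\qquad\square$$

### S2. Proof of Lemma 2

Generate the non-input events in topological order, in all runs at once. Suppose that the values generated so far form a sunflower. Let pᵢ be the entry that run i uses for the next event. Let I be the set of runs in which all parents of that event are on. We check (1) in three cases.

*Case |I| ≥ 2.* Every parent is on in two runs, and hence in all runs. All pᵢ equal one number θ, and (m+1)θ ≤ 1 + mθ. This case includes roots.

*Case I = {j}.* Every parent is on in run j. It is therefore on in all the other runs or off in all of them. Those m runs share one row, with entry h ≤ θ⁺ = pⱼ. So minᵢ pᵢ = h and Σᵢpᵢ = θ⁺ + mh ≤ 1 + mh.

*Case I = ∅.* Every pᵢ is at most 1/m. The m largest sum to at most 1, so Σᵢpᵢ ≤ 1 + minᵢ pᵢ.

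Draw the new values by Lemma 1. The sunflower property is preserved. Conditionally on the past of all runs, each run follows its own table entry. This proves parts 1 and 2.

For part 3 we use the martingale decomposition of variance, as in standard proofs of the Efron–Stein inequality [3]. Let φₜ(z) be the expected value of φ when the inputs and the first t events are fixed to z and the remaining events follow their tables. Let $M_t^i$ be φₜ evaluated on run i. At step t,

$$M_t^i-M_{t-1}^i=d_i(\xi_i-p_i),\qquad d_i=\varphi_t(V^i_{<t},1)-\varphi_t(V^i_{<t},0).$$

Both dᵢ and pᵢ are determined by the joint past. Each Mⁱ is therefore a martingale for the joint process. It starts at a constant and ends at φ(Vⁱ). Lemma 1, applied conditionally on the joint past, gives

$$E\Big(\sum_i(M_t^i-M_{t-1}^i)\Big)^2\le m\sum_iE(M_t^i-M_{t-1}^i)^2 .$$

Summing over t and using the orthogonality of martingale increments proves part 3. □

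### S3. Proof of Theorem 1

Let m = 2 for the first inequality and m = 3 for the second, and put r = m+1. Apply Lemma 2 with φ = X − Y. Write

$$q=P(X\ne Y),\qquad A=\sum_i\varphi(V^i),\qquad B=\sum_i\varphi(V^i)^2 .$$

Then EA = rμ, EB = rq and Var φ = q − μ². Part 3 gives

$$EA^2\le mr(q-\mu^2)+r^2\mu^2=mrq+r\mu^2. \tag{3}$$

Suppose that φ = 1 in run i and φ = −1 in run j. Then X is on in run i and off in run j, so by the sunflower property it is on only in run i. Likewise Y is on only in run j. Hence A = 0 and B = 2. If there is no such pair of runs, then |A| = B.

For m = 2 we have B ∈ {0,1,2,3}, and both alternatives give A² ≥ 9(B−2). With (3),

$$9(3q-2)\le 6q+3\mu^2,\qquad\text{so}\qquad 1-q\ge(1-\mu^2)/7 .$$

For m = 3, both alternatives give A² ≥ 8(B−2), because (B−4)² ≥ 0. With (3),

$$8(4q-2)\le12q+4\mu^2,\qquad\text{so}\qquad 1-q\ge(1-\mu^2)/5 .$$

For the last two assertions, let X be a root of probability p, let Z be always off, and give Y the table N on (X, Z). Then P(X=Y) = (1−p)(1−ε) and 1−μ = (1−p)(1+ε). As p → 1,

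$$\frac{P(X=Y)}{1-\mu^2}\to\frac{1-\varepsilon}{2(1+\varepsilon)} .$$

The limit is 1/6 at ε = 1/2 and 1/4 at ε = 1/3. □

### S4. Proof of Theorem 2

*The non-universal cases.* A CMPN with ε ≤ 1/2 is (1/2)-conjunctive. So is a DMPN with ε ≥ 1/2 after exchanging on and off, and this exchange fixes the uniform distribution on {01, 10}. If (X, Y) is within distance 1/8 of that distribution, then P(X=Y) ≤ 1/8 and |μ| ≤ 1/4. Theorem 1 gives P(X=Y) ≥ 15/112 > 1/8, a contradiction.

*Reduction to OR and NOT.* Fix β ∈ (0,1) and take L independent roots of probability β. Each joint outcome has probability at most $\gamma=\max(\beta,1-\beta)^L$. Lay out these outcomes as consecutive subintervals of [0,1), and do the same for the 2ⁿ outcomes of the target Q. Map each root outcome to the target outcome whose interval contains its left endpoint. At most 2ⁿ root intervals straddle a target boundary, so the resulting law is within 2ⁿγ of Q. To approximate a table, do this separately for each input.

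It therefore suffices to approximate Boolean functions of inputs and roots. Write such a function as a circuit of s gates, each a NOT or a two-input OR. Replace each gate by a fresh module that errs with probability at most δ/s on every input. By a union bound, the result errs with probability at most δ. It remains to approximate OR and NOT arbitrarily well.

*CMPNs with ε > 1/2.* Let G be the table

$$G(0,0)=0,\qquad G(0,1)=G(1,0)=\varepsilon,\qquad G(1,1)=1.$$

Let T₁ be one G-event on inputs A and B. Let Tₜ₊₁ be a G-event on the outputs of two independent copies of Tₜ. If A = B, the output of Tₜ always equals A. If A ≠ B, it is on with probability pₜ, where p₁ = ε and

$$p_{t+1}=p_t^2+2\varepsilon p_t(1-p_t)=p_t+(2\varepsilon-1)p_t(1-p_t).$$

Thus pₜ ≥ 1/2 and 1 − pₜ₊₁ ≤ (3/2 − ε)(1 − pₜ). So Tₜ approximates OR.

To negate A, let Z be the conjunction of L fresh roots, computed by exact two-parent AND events. Create L events with table N on (A, Z). When Z is off, all of them are off if A = 1, and each is independently on with probability ε if A = 0. Their disjunction equals ¬A except with probability at most $\beta^L+(1-\varepsilon)^L$. This disjunction can be approximated by the modules Tₜ.

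*DMPNs with ε < 1/2.* Choose ε′ with 1/2 < ε′ < 1−ε. Apply the preceding construction, with noise ε′, to the target with on and off exchanged. All its positive entries are 1, and all its negative entries are 0 or ε′. Now exchange on and off throughout. Every all-off row has entry 0, and every other row has entry 1 or 1−ε′ > ε. The result is a DMPN with noise ε.

*XMPNs.* Let E denote a deterministic event that is on when exactly one of its parents is on. It is allowed at every noise level. With B′ = E(B) a copy of B,

$$E(A,B,B')=A\wedge\neg B,\qquad E(A\wedge\neg B,\,B)=A\vee B .$$

If U is the disjunction of L fresh roots, then U ∧ ¬B equals ¬B except with probability at most $(1-\beta)^L$. □

### S5. Proof of Theorem 3

Put g = 1 − f, and let x⁰, …, xᵐ be a sunflower of inputs. In the coupling of Lemma 2, if the output is off in run 0, then it is on in at most one other run. Taking expectations gives

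$$\sum_{i=1}^m g(x^i)\ge(m-1)\,g(x^0). \tag{4}$$

If x ≤ x′, the vectors x′, x, …, x form a sunflower. Hence m·g(x) ≥ (m−1)g(x′), which is (2). When ε = 1/m, this also proves that the stated condition on (θ⁺, θ⁻) is necessary.

For sufficiency we use a *leak chain*. Given s ∈ (0,1], choose L so large that $\lambda=1-s^{1/L}\le\varepsilon$. Append to the output a chain of L one-parent events, each with positive entry 1 and negative entry λ. This replaces g by sg.

Now let θ⁻ ≤ θ⁺ + ε(1−θ⁺), and call the input A. There are three cases.

*Case θ⁺ = θ⁻ = 1.* Use a root that is always on.

*Case θ⁺ ≤ θ⁻ and θ⁺ < 1.* Put τ = (θ⁻−θ⁺)/(1−θ⁺), which is at most ε. Use the table N, with τ in place of ε, on A and an always-off root. This gives g(1) = 1 and g(0) = 1−τ. Append a leak chain with s = 1−θ⁺.

*Case θ⁻ < θ⁺.* Take the conjunction of A and a root that is off with probability (1−θ⁺)/(1−θ⁻). Append a leak chain with s = 1−θ⁻.

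In each case the final module has g(1) = 1−θ⁺ and g(0) = 1−θ⁻. □

### S6. Proof of Theorem 4

Conjunctions and constants are computed exactly by one event. For any other ψ, consider a module with worst-case error e, and put g = 1 − f.

If ψ is not monotone, choose x ≤ x′ with ψ(x) = 1 and ψ(x′) = 0. By (2),

$$e\ge g(x)\ge(1-1/m)\,g(x')\ge(1-1/m)(1-e).$$

Hence e ≥ (m−1)/(2m−1), which is at least 1/3.

If ψ is monotone, its satisfying assignments are not closed under coordinatewise AND. Otherwise they would have a least element, and ψ would be a conjunction. Choose x and x′ with ψ(x) = ψ(x′) = 1 and ψ(x∧x′) = 0. The vectors x∧x′, x, x′ form a sunflower. The module is (1/2)-conjunctive, so (4) holds with 2 in place of m. It gives

$$1-e\le g(x\wedge x')\le g(x)+g(x')\le2e,$$

so e ≥ 1/3.

For the upper bound, take an event whose parents are all the inputs and an always-off root Z. Give the row (x, Z=0) the entry εψ(x), the all-on row the entry 1, and every other row the entry 0. Append a leak chain with s = 1/(2−ε). Then

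$$g(x)=\frac{1-\varepsilon\psi(x)}{2-\varepsilon},$$

and the error is (1−ε)/(2−ε) on every input. □

### S7. Proof of Theorem 5

If 2ᵏε > 1, take f₀ = 0. Otherwise let $K=\lfloor1/(2^k\varepsilon)\rfloor$, so that $K\ge1/(2^{k+1}\varepsilon)$. A *flat* is an affine subspace of ℝᵏ or the empty set.

*Placing the runs.* For an input x, let

$$E_x=\{\omega\in\mathbb R^k:\ \omega_i=0\text{ whenever }x_i=1\},$$

and let d be its dimension. If d = 0, choose its single point. Otherwise choose the K points whose free coordinates are (t, t², …, tᵈ), for t = 1, …, K. By the Vandermonde determinant, any d+1 of these are affinely independent. A flat that does not contain Eₓ therefore contains at most k of them.

Let Ω be the set of all chosen points. Points chosen for different inputs are distinct, and |Ω|ε ≤ 1. We make one run for each ω ∈ Ω by assigning a random flat to each event. The event is on in run ω exactly when ω lies in its flat. Input i receives the hyperplane ωᵢ = 0, so a point chosen for x has input x.

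*One step.* Process the events in topological order. Let U be the intersection of the parents' flats, and let θ be the positive entry. For a root, let U = ℝᵏ and let θ be its probability. Runs in U must turn the event on with probability θ. A run ω ∉ U uses a negative row, with some entry h(ω) ≤ ε.

Partition Ω∖U into classes according to the affine hull of U ∪ {ω}. The points of Ω∖U in such a hull are exactly those of the corresponding class. A parent's flat contains U, so if it contains one point of a class, it contains the whole class. Thus h is constant on each class. Choose the new flat as follows.

- With probability θ, select at most one class, each with probability equal to its value of h. Use its hull if a class is selected, and U otherwise.
- With probability 1−θ, select at most one point ω ∈ Ω∖U, each with probability h(ω). Use {ω} if a point is selected, and the empty set otherwise.

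Both selections are possible because |Ω|ε ≤ 1. A point of Ω ∩ U lies in the new flat with probability θ. Any other point of Ω lies in it with probability h(ω). So every run has the law of the module on its input.

*Reading off the mixture.* Let W be the flat of the output, and put f₀(x) = P(Eₓ ⊆ W). If 0 ∉ W, then Eₓ ⊆ W for no x. If 0 ∈ W, then W is a linear subspace. In that case Eₓ ⊆ W holds exactly when xᵢ = 1 for every i whose unit vector lies outside W. Hence f₀ is a convex combination of conjunctions and the constant 0.

Finally, f(x) is the expected fraction of the points chosen for x that lie in W. This fraction is 1 when Eₓ ⊆ W, and at most k/K otherwise. Therefore

$$0\le f(x)-f_0(x)\le k/K\le k\,2^{k+1}\varepsilon.\qquad\square$$
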